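# One Neuron Suffices: Generic Structural Stability of Connected Analytic Hebbian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kosko's RABAM theorem argues that Hebbian feedback learning is structurally stable because an average energy decreases in noise. We prove structural stability in the topological sense, and obtain from it a bound on individual noisy trajectories. The networks are connected, dissipative Cohen–Grossberg systems with signal Hebb synapses, real-analytic nonlinearities, positive amplification, and bounded signals of positive slope. They may have any size, gain, and learning rate. For almost all inputs and decay rates, almost every sufficiently small change of one neuron's amplification function, within a finite-dimensional family, makes the whole network Morse–Smale. The change preserves the learning law, the energy, and every equilibrium. A single random change of that function works, with probability one, for almost all inputs and decay rates at once. A two-neuron example shows that exceptional parameters occur. In a Morse–Smale network, each trajectory driven by noise with sufficiently small increments stays near one noise-free trajectory for all time. The error is at most a constant times the exponentially discounted noise level. This property holds only for Morse–Smale networks.

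## I. STRUCTURAL STABILITY IN NETWORKS AND IN NOISE

When does a small fault leave the phase portrait of a learning network intact? If the portrait is fragile, how much of the network must be changed to make it robust? Does a noisy network follow a computation that the noise-free network could have carried out?

Kosko [12] studied robustness for the adaptive bidirectional associative memory (ABAM) and its random version (RABAM). He noted that structural stability is formally a matter of transversality, but took a stochastic route. His RABAM theorem asserts that the expectation of the ABAM energy $L$ decreases under additive Brownian noise.

That route has two gaps. First, Itô's formula adds a term $\frac12\sum_k\sigma_k^2\partial_k^2L$ that the calculation in [12] omits. If a network starts at a global minimum of $L$, nondegenerate noise raises its expected energy. Second, a decreasing energy does not control the trajectories that join saddles, and these organize the basin boundaries. Section II gives an ABAM with only hyperbolic equilibria that is not structurally stable.

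Later work has supplied criteria for robustness. Vilela Mendes and Duarte [21] characterized structural stability of symmetric networks through their gradient structure. Howse *et al.* [10] treated Hebbian networks as gradient-like systems. Hess and Morris [8] derived criteria for Hopfield-type networks and found simple cases that violate them. Centorrino, Bullo, and Russo [4] proved robustness of Hebbian networks under contraction conditions, which exclude multiple memories. We know of no earlier proof that transversality holds generically within the class of multistable Hebbian networks.

Smale's density theorem for gradient fields [19] does not give such a proof. Its perturbations depend on all state variables, and so they leave the class of networks. Restricted perturbations can fail to remove saddle connections, as Poláčik showed for reaction-diffusion equations [18].

We perturb one function of one variable in one equation. The method descends from the work of Brunovský and Poláčik on parabolic equations [3]; see also [2]. From it we take the use of adjoint integrals, analyticity, and the comparison of decay exponents at an equilibrium. Joly [11] studied observation from one cell for generic coupled-cell vector fields. Here we must establish observability within the Hebbian class, where some synaptic modes can be invisible to every neuron. We must also show that finitely many parameters control all connecting trajectories at once.

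Section IV contains the main theorem. Section V combines it with shadowing theory to replace the average-energy assertion by a pathwise estimate.

## II. SIGNAL HEBB FEEDBACK NETWORKS

### A. The Model

There are $N$ neurons with activations $x_k$ and signals $u_k=S_k(x_k)$. There are $r\ge0$ adaptive synapses $m_\alpha$. Given polynomials $W,P_1,\dots,P_r$ in $u$, the network is

$$\dot x_k=-a_k(x_k)\Big[b_k(x_k)+c_kx_k-I_k-\partial_kW(u)-\sum_\alpha m_\alpha\,\partial_kP_\alpha(u)\Big],\tag{1}$$

$$\dot m_\alpha=-m_\alpha+P_\alpha(u).\tag{2}$$

The constants $I_k$ are inputs and the constants $c_k$ are decay rates. We abbreviate the system to $\dot z=F(z)$, with $z\in\mathbb R^d$ and $d=N+r$. Put $Q=W+\frac12\sum_\alpha P_\alpha^2$. Our assumptions are as follows.

- **(A1)** The functions $a_k,b_k,S_k$ are real analytic on $\mathbb R$. Also $a_k>0$, $S_k'>0$, and $S_k$ is bounded.
- **(A2)** We have $c_k>0$, and $b_k(s)\operatorname{sgn}s$ is bounded below.
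- **(A3)** The graph that joins distinct neurons $k,l$ whenever $\partial_k\partial_lQ\not\equiv0$ is connected.

To obtain the signal Hebb ABAM of [12], split the neurons into two fields and take $W=0$ and $P_{ij}=u_iu_j$, with $i$ in one field and $j$ in the other. Then (A3) is automatic. A quadratic $W$ adds fixed symmetric lateral connections. Monomials of higher degree give higher order Hebbian synapses. The case $r=0$ includes Cohen–Grossberg [5] and Hopfield [9] networks. A common synaptic time constant can be absorbed into the $a_k$ by rescaling time.

### B. Global and Structural Stability

The energy is

$$L=\sum_k\int_0^{x_k}S_k'(s)\,[b_k(s)+c_ks-I_k]\,ds-W(u)-m\cdot P(u)+\tfrac12|m|^2 .$$

In the *signal coordinates* $(u,m)$ the network takes the form

$$\dot z=-G\nabla L,\qquad G=\operatorname{diag}(\Gamma,\mathrm{Id}),\qquad \Gamma=\operatorname{diag}(a_kS_k').\tag{3}$$

So $L$ strictly decreases along nonconstant trajectories.

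Choose $R>\max_\alpha\sup|P_\alpha|$, where the supremum is over all signals. By (A2) there is $R'$ such that the bracket in (1) has the sign of $x_k$ whenever $|x_k|\ge R'$ and all $|m_\alpha|\le R$. The *box*

$$\mathcal B=\{|x_k|\le R',\ |m_\alpha|\le R\text{ for all }k,\alpha\}$$

is forward invariant and absorbs every trajectory. It contains every trajectory that is bounded for all real $t$. Boxes can be arbitrarily large. One box serves for all amplification functions and all nearby $(I,c)$.

The equilibria are the solutions of

$$m=P(u),\qquad I_k=b_k(x_k)+c_kx_k-\partial_kQ(u).\tag{4}$$

At an equilibrium define

$$D=\operatorname{diag}\Big(\frac{b_k'+c_k}{S_k'}\Big),\qquad H=D-Q''(u),\qquad B=P'(u).$$

The Jacobian in signal coordinates is $-A$, where

$$A=G\mathcal H,\qquad \mathcal H=\begin{pmatrix}H+B^TB&-B^T\\-B&\mathrm{Id}\end{pmatrix}.\tag{5}$$

The matrix $A$ is similar to a symmetric matrix, and $H$ is a Schur complement of $\mathcal H$. Thus the equilibrium is hyperbolic exactly when $H$ is invertible. Its unstable dimension is the number of negative eigenvalues of $H$.

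If all equilibria are hyperbolic, there are finitely many. Every nonconstant trajectory bounded on $\mathbb R$ then tends exponentially to two distinct equilibria as $t\to\pm\infty$. We call it a *connection*. The network is *Morse–Smale* if all equilibria are hyperbolic and all stable and unstable manifolds meet transversely.

To apply the classical theory, choose a smooth compactly supported cutoff $0\le\chi\le1$ that equals one on the unit neighborhood of $\mathcal B$. In the coordinates $(x,m)$ set

$$\tilde F=\chi F-(1-\chi)z.\tag{6}$$

This field extends to the sphere $\mathbb R^d\cup\{\infty\}$ with a hyperbolic source at infinity. The same sign conditions show that $\mathcal B$ still absorbs every trajectory in $\mathbb R^d$ and contains every bounded one. Every other trajectory comes from infinity. Hence $\tilde F$ is a Morse–Smale field on the sphere exactly when the network is Morse–Smale.

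On a closed manifold, Morse–Smale fields form a $C^1$-open set. Each is *structurally stable*: a homeomorphism carries its oriented trajectories to those of any sufficiently $C^1$-close field [13], [14]. Such perturbations need not preserve symmetry of the weights or the form of the learning law.

### C. An ABAM That Is Not Structurally Stable

Let $S=2\tanh$, and let $a_1,a_2$ be any positive analytic functions. Consider

$$\dot x_1=-a_1[x_1-mu_2],\qquad \dot x_2=-a_2[x_2^3-x_2-mu_1],\qquad \dot m=-m+u_1u_2.\tag{7}$$

This network satisfies (A1)–(A3) with $c=(1,1)$ and $I=0$. The line $x_1=m=0$ is invariant and contains equilibria at $x_2=0,\pm1$. At $x_2=0$ we have $H=\operatorname{diag}(\frac12,-\frac12)$. At $x_2=\pm1$ we have $H=\operatorname{diag}(\frac12-4\tanh^21,\ \cosh^21)$. Each of these equilibria has one unstable direction.

A trajectory on the line runs from $x_2=0$ to $x_2=1$. Along it, a one-dimensional unstable manifold lies inside a two-dimensional stable manifold in $\mathbb R^3$. The intersection is not transverse.

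All other equilibria satisfy $x_1=u_1u_2^2\ne0$ and $x_2^3-x_2=u_2u_1^2$. These equations give in turn $|x_2|>1$, $|x_1|>4$, and $|x_2|>2$. Both diagonal entries of $D$ then exceed $70$, while $\|Q''\|\le12$. So $H$ is positive definite there.

Thus every equilibrium of (7) is hyperbolic, yet no amplification functions make it Morse–Smale. It is not structurally stable, because the Morse–Smale fields that approximate it [19] have no connections between equilibria of equal unstable dimension. Some values of $(I,c)$ must therefore be excluded.

## III. EQUILIBRIA AS SEEN FROM ONE NEURON

Pick any neuron and give it the label 1. Sections III and IV use signal coordinates.

Write an eigenvector of $A$ as $(\xi,\eta)\in\mathbb R^N\times\mathbb R^r$. Call it *visible* if $\xi\ne0$. Call an eigenvalue visible if it has a visible eigenvector. By (5), an eigenvector with $\xi=0$ has eigenvalue 1 and satisfies $B^T\eta=0$.

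A network is *regular* if it has four properties.

- **(R1)** Every equilibrium is hyperbolic.
- **(R2)** At every equilibrium, every visible eigenvector has $\xi_1\ne0$.
- **(R3)** At no equilibrium is the ratio of two visible eigenvalues a negative rational number.
- **(R4)** Distinct equilibria have distinct values of $u_1$.

Each property fails exactly when one of countably many systems of continuous equations and non-equalities has a solution. The failure sets below are therefore $\sigma$-compact, and Fubini's theorem applies to them.

*Lemma 1:* Under (A1)–(A3), the network is regular for almost every $(I,c)\in\mathbb R^N\times(0,\infty)^N$.

*Proof.* We first treat $(x,c)$ as free and let (4) determine $I$. For almost every $x$, the nonzero off-diagonal entries of $Q''(u)$ form a connected graph. Fix such an $x$. Varying $c$ varies the diagonal entries $D_k$ independently and leaves $Q'',B,\Gamma$ fixed.

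*Step 1: For almost every $D$, the matrix $H$ is invertible and the first row of $H^{-1}$ has no zero entry.*

The determinant of $H$ is a nonzero polynomial in $D$. Take a shortest path from 1 to $k$. The principal submatrix on this path is tridiagonal. So in the $(1,k)$ cofactor, the coefficient of $\prod_{l\notin\text{path}}D_l$ is, up to sign, the product of the entries on the edges of the path. The cofactor is therefore a nonzero polynomial too.

*Step 2: For almost every $D$, the eigenvalue 1 is not visible and (R2) holds at this equilibrium.*

An eigenvector with eigenvalue 1 satisfies $B\xi=0$ and $(H-\Gamma^{-1})\xi=B^T\eta$. If $\xi\neq0$, the quadratic form $H-\Gamma^{-1}$ is degenerate on $\ker B$. The determinant of this restricted form is a polynomial in $D$, and it is nonzero when all $D_k$ are large. This proves the first claim.

For $\lambda\ne1$, the eigenvector equation is equivalent to $\eta=B\xi/(1-\lambda)$ and

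$$K(\lambda)\xi=0,\qquad K(\lambda)=H-\lambda\Gamma^{-1}-\frac{\lambda}{1-\lambda}B^TB.\tag{8}$$

Suppose the support of $\xi$ is a proper nonempty set $E$ of neurons. Normalize one fixed entry in $E$ to one. Then $(\lambda,\xi)$ ranges over an open subset of $\mathbb R^{|E|}$.

Choose $l\notin E$ adjacent to $E$. Row $l$ of (8), multiplied by $1-\lambda$, is a polynomial equation in $(\lambda,\xi)$ that does not involve $D$. Setting $\lambda=0$ shows that it is nontrivial. Its solutions form a null set.

The rows in $E$ express $(D_k)_{k\in E}$ as a smooth function of $(\lambda,\xi)$. So $(D_k)_{k\in E}$ lies in a null set as well. There are finitely many choices of $E$. Hence for almost every $D$, each visible eigenvector has all $\xi_k\ne0$.

*Step 3: For almost every $D$, (R3) holds at this equilibrium.*

Fix $D_2,\dots,D_N$, and consider the values of $D_1$ for which the conclusions of Steps 1 and 2 hold. Let $\lambda$ be visible, with eigenvector $(\xi,\eta)$, and write

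$$K(\lambda)=\begin{pmatrix}K_{11}&\kappa^T\\ \kappa&K_0\end{pmatrix}.$$

The block $K_0$ is invertible. Indeed, if $K_0\zeta=0$, the lower rows of (8) give $\xi_1\,\kappa\cdot\zeta=0$. Then $(0,\zeta)$ solves (8), and Step 2 forces $\zeta=0$.

It follows that $K_{11}=\kappa^TK_0^{-1}\kappa$. This equation has the form $D_1=\Phi(\lambda)$, where $\Phi$ is a rational function independent of $D_1$ and

$$\Phi(\lambda)=\lambda/\Gamma_{11}+O(1)\qquad(|\lambda|\to\infty).\tag{9}$$

Fix a rational $q>0$. Suppose infinitely many values of $D_1$ admit visible eigenvalues $\lambda$ and $-q\lambda$. Then $\Phi(\lambda)=\Phi(-q\lambda)$ for infinitely many $\lambda$, and hence identically. This contradicts (9). So only countably many of these $D_1$ violate (R3).

*Step 4: Return to the parameters $(I,c)$.*

The pairs $(x,c)$ excluded so far form a null set. The map $(x,c)\mapsto(I,c)$ in (4) is smooth between spaces of equal dimension, so their image is null. Outside this image, every equilibrium satisfies the conclusions of Steps 1–3.

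Suppose two such equilibria $x\ne\hat x$ have $u_1=\hat u_1$. Both continue smoothly in $(I,c)$, with $H\,du=dI-\operatorname{diag}(x)\,dc$. Let $\ell,\hat\ell$ be the first rows of the two matrices $H^{-1}$. Then

$$d(u_1-\hat u_1)=\sum_k(\ell_k-\hat\ell_k)\,dI_k-\sum_k(\ell_kx_k-\hat\ell_k\hat x_k)\,dc_k .$$

If this differential vanished, we would have $\ell=\hat\ell$. Step 1 would then give $x=\hat x$. So the coincidence $u_1=\hat u_1$ is locally confined to a hypersurface. Countably many pairs of local branches cover all cases, and (R4) follows. Q.E.D.

## IV. SADDLE CONNECTIONS AND THE STRUCTURAL STABILITY THEOREM

Along a connection $z(t)$ between hyperbolic equilibria, the *adjoint equation* is

$$\dot\psi=-DF(z(t))^T\psi .$$

We use three standard facts about linear equations.

- **(F1)** [15] An adjoint solution is bounded on $\mathbb R$ exactly when $\psi(0)$ annihilates the tangent spaces at $z(0)$ of both the unstable and the stable manifold. It then decays exponentially at both ends.
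- **(F2)** (Levinson's theorem [7].) Let $M$ be diagonalizable over $\mathbb R$, and let $E(t)$ be continuous and integrable on $[0,\infty)$. Every nonzero solution of $\dot y=(M+E(t))y$ has the form $e^{\lambda t}(v+o(1))$, where $Mv=\lambda v$ and $v\ne0$.
- **(F3)** (Roughness of exponential dichotomies [6].) Let $M$ be hyperbolic. There are $C,\beta>0$ such that, if $\sup\|E\|$ is small enough on an interval with endpoints $s<s'$, every bounded solution of $\dot y=(M+E(t))y$ there satisfies
$$|y(t)|\le C\big(e^{-\beta(t-s)}|y(s)|+e^{-\beta(s'-t)}|y(s')|\big).$$
The term for an infinite endpoint is omitted.

For a bounded adjoint solution define the *moments*

$$M_j(z,\psi)=\int_{-\infty}^{\infty}\psi_1(t)\,u_1(t)^j\,\dot u_1(t)\,dt,\qquad j=0,1,2,\dots\tag{10}$$

They measure how a change in $a_1$ separates the stable and unstable manifolds. The signal $u_1$ may cross one level several times, so its contributions could cancel. The next lemma rules this out, even when several connections contribute.

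*Lemma 2:* Let $z^1,\dots,z^q$ be connections of a regular network, with bounded adjoint solutions $\psi^1,\dots,\psi^q$. Suppose $\psi^q\ne0$. Suppose also that $p=z^q(+\infty)$ is not an endpoint of any $z^i$ with $i<q$. Then $\sum_iM_j(z^i,\psi^i)\ne0$ for some $j$.

*Proof.* We first describe how any connection $z$ approaches its final equilibrium $p$. With $B$ evaluated at $p$, put

$$\mathcal N=\{0\}\times\ker B^T,\qquad \mathcal V=\mathcal N^\perp=\mathbb R^N\times\operatorname{range}B .$$

By (5), $\mathcal V$ is invariant under $A$, and every eigenvector in $\mathcal V$ is visible. By (1) and (2), the identity

$$F(p+\zeta)=-\zeta\qquad(\zeta\in\mathcal N)\tag{11}$$

holds exactly.

Write $z(t)-p=y(t)+\zeta(t)$ with $y\in\mathcal V$ and $\zeta\in\mathcal N$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Equation (11) gives

$$\dot y=\Big[\int_0^1\Pi\,DF(p+\zeta+sy)\,ds\Big]y=\big(-A|_{\mathcal V}+E(t)\big)y,$$

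where $E(t)$ decays exponentially. Moreover $y$ never vanishes. Otherwise (11) would give $z(t)=p+e^{-t}\zeta_0$ for all $t$, which is either constant or unbounded.

By (F2) and (R2), there are a visible eigenvalue $\mu>0$ and a constant $C_1\ne0$ with

$$u_1(t)-p_1\sim C_1e^{-\mu t},\qquad \dot u_1(t)\sim-\mu C_1e^{-\mu t}.\tag{12}$$

The same argument applies as $t\to-\infty$. Since $u_1$ is analytic, $\dot u_1$ has finitely many zeros. Thus the time axis splits into finitely many *laps* on which $u_1$ is strictly monotone.

Now take $z=z^q$ and apply (F2) to its adjoint equation. Boundedness and hyperbolicity give $\psi^q(t)=e^{-\nu t}(w+o(1))$, where $\nu>0$, $w\ne0$, and $A^Tw=-\nu w$. By (5), $Gw$ is an eigenvector of $A$ with eigenvalue $-\nu$. It is visible because $-\nu\ne1$. So $w_1\ne0$ by (R2). Together with (12) this yields

$$\psi^q_1(t)\sim C_2\,|u_1^q(t)-p_1|^{\nu/\mu},\qquad C_2\neq0 .\tag{13}$$

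The exponent $\nu/\mu$ is irrational by (R3).

Change variables to $s=u_1^i(t)$ on each lap. Then

$$\sum_iM_j(z^i,\psi^i)=\int s^j\rho(s)\,ds,\qquad \rho(s)=\sum_i\ \sum_{t:\,u^i_1(t)=s}\psi_1^i(t)\operatorname{sgn}\dot u_1^i(t).$$

The function $\rho$ is bounded, has compact support, and is continuous off a finite set. If all its moments vanish, the Weierstrass theorem gives $\rho=0$ off that set.

Let $s\to p_1$ from the side occupied by the last lap of $z^q$. Up to sign, that lap contributes (13). By (R4) and the hypothesis on $p$, no other infinite end of any $u_1^i$ tends to $p_1$. So every other contribution comes from times near one of finitely many $t_0$ with $u_1^i(t_0)=p_1$.

Near such a time, $u_1^i(t)-p_1=\pm\varphi(t)^k$ for an integer $k\ge1$ and an analytic local coordinate $\varphi$. The contribution is therefore a convergent power series in $|s-p_1|^{1/k}$. A finite sum of such series either vanishes identically or is asymptotic to a nonzero multiple of a rational power of $|s-p_1|$. In neither case can it cancel (13). Q.E.D.

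Let $J$ be the closure of the range of $S_1$. For $h$ analytic near $J$, define the *$h$-network* by the replacement

$$a_1(x_1)\ \longrightarrow\ a_1(x_1)\,e^{h(S_1(x_1))}.\tag{14}$$

In a Hopfield circuit this makes one capacitance depend on its voltage. The replacement does not change the energy, the boxes, the equilibria, or their matrices $H$.

*Lemma 3:* For each regular network there are an integer $n$ and $\delta>0$ with the following property. If $\|h\|_{C^1(J)}<\delta$, then along any connection of the $h$-network, the only bounded adjoint solution with $M_0=\dots=M_n=0$ is zero.

*Proof.* We adapt the broken-trajectory compactness argument of Morse theory [22]. Suppose the lemma fails. Then there are $h_n\to0$ in $C^1(J)$, connections $z_n$ of the $h_n$-networks, and nonzero bounded adjoint solutions $\psi_n$ such that

$$M_j(z_n,\psi_n)=0\qquad(j\le n).\tag{15}$$

All the $z_n$ lie in one box. Surround the equilibria by small open balls with disjoint closures. Choose them so that, for large $n$, (F3) applies inside each ball to both the variational and the adjoint equation. Let $T_n$ be the compact nonempty set of times at which $z_n$ lies outside all the balls. Normalize so that $\max_{T_n}|\psi_n|=1$. Since $\dot z_n$ solves the variational equation, (F3) gives

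$$|\dot z_n(t)|+|\psi_n(t)|\le Ce^{-\beta\operatorname{dist}(t,T_n)},\tag{16}$$

with constants independent of $n$.

Speeds are uniformly bounded. So after each time in $T_n$, the trajectory avoids the balls of half the radius for a fixed duration. By (3), $L$ falls by a fixed amount in that interval. Since $L$ is bounded on the box, $T_n$ can be covered by a bounded number of unit intervals.

After passing to a subsequence, we can therefore choose times $t_n^1<\dots<t_n^q$ in $T_n$ whose gaps tend to infinity, such that all of $T_n$ lies within a fixed distance of them. Along a further subsequence,

$$(z_n,\psi_n)(t_n^i+\cdot)\longrightarrow(z^i,\psi^i)$$

in $C^1$ on compact intervals. Each $z^i$ is a connection of the original network, and $\psi^i$ is a bounded adjoint solution along it. The normalization ensures that some $\psi^i$ is nonzero. By (15), (16), and dominated convergence,

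$$\sum_iM_j(z^i,\psi^i)=0\qquad\text{for every }j.\tag{17}$$

Discard the indices after the last nonzero $\psi^i$, so that $\psi^q\ne0$. Monotonicity of $L$ along $z_n$ gives, for $i<q$,

$$L(z^q(+\infty))<L(z^q(-\infty))\le L(z^i(+\infty))<L(z^i(-\infty)).$$

Lemma 2 therefore applies and contradicts (17). Q.E.D.

### A. Structural Stability Theorem

*Assume (A1)–(A3), and let neuron 1 be any neuron.*

*(a) For almost every $(I,c)$ there are an integer $n$ and $\delta_0>0$ such that the $h$-network with*

$$h(s)=\theta_0+\theta_1s+\dots+\theta_ns^n$$

*is Morse–Smale for every $\theta$ in an open subset of full measure in $(-\delta_0,\delta_0)^{n+1}$.*

*(b) Fix any $\delta_1>0$. Let $h(s)=\sum_{j\ge0}\theta_js^j/j!$, where the $\theta_j$ are independent and uniform on $[-\delta_1,\delta_1]$. With probability one, the $h$-network is Morse–Smale for every $(I,c)$ in an open subset of full measure in $\mathbb R^N\times(0,\infty)^N$.*

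*All these Morse–Smale networks are structurally stable in the sense of Section II-B. They have the same learning law, energy, and equilibria as the corresponding unmodified networks.*

*Proof.* Take a regular network, with $n$ and $\delta$ from Lemma 3. Fix any $h_0$ analytic near $J$, and put

$$h_\theta=h_0+\sum_{j\le n}\theta_js^j,\qquad U=\{\theta\in\mathbb R^{n+1}:\|h_\theta\|_{C^1(J)}<\delta\}.$$

We claim that the $h_\theta$-network is Morse–Smale for almost every $\theta\in U$.

Fix distinct equilibria $p^-,p^+$. The stable manifold theorem with parameters gives smooth immersed manifolds

$$\mathcal W^u=\{(z,\theta):z\in W^u_\theta(p^-)\},\qquad \mathcal W^s=\{(z,\theta):z\in W^s_\theta(p^+)\}.$$

Both project submersively onto $U$. Let $(z(0),\theta)$ lie in both, and let a covector $(\psi(0),\omega)$ annihilate both tangent spaces. By (F1), $\psi(0)$ generates an adjoint solution that decays at both ends.

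Given $\tau\in\mathbb R^{n+1}$, choose tangent vectors $(v^u(0),\tau)$ to $\mathcal W^u$ and $(v^s(0),\tau)$ to $\mathcal W^s$. They generate solutions of

$$\dot v=DF(z(t))\,v+\Big(\sum_{j\le n}\tau_ju_1^j\Big)\dot u_1\,\mathbf e_1,$$

bounded for $t\le0$ and for $t\ge0$, respectively. Here $F$ is the field of the $h_\theta$-network and $\mathbf e_1$ is the first coordinate vector. Integrating the derivative of $\psi\cdot v$ over the two half-lines gives

$$\sum_{j\le n}\tau_jM_j(z,\psi)=\psi(0)\cdot\big(v^u(0)-v^s(0)\big)=0 .$$

Since $\tau$ is arbitrary, Lemma 3 gives $\psi=0$. Then $\omega=0$ as well. So $\mathcal W^u$ and $\mathcal W^s$ are transverse, and their intersection is a smooth manifold.

By Sard's theorem, almost every $\theta$ is a regular value of the projection of this intersection to $U$. Take such a $\theta$, a point of the intersection above it, and any $w\in\mathbb R^d$. Transversality gives tangent vectors with $(w,0)=(v^u,\tau)-(v^s,\tau)$. Because $\theta$ is a regular value, some $(v,\tau)$ is tangent to both manifolds. Hence

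$$w=(v^u-v)-(v^s-v)\in TW_\theta^u(p^-)+TW^s_\theta(p^+).$$

There are finitely many pairs $p^\pm$, so the claim follows.

Part (a) is the claim with $h_0=0$, combined with Lemma 1 and the openness of the Morse–Smale property.

For (b), give $\Theta=[-\delta_1,\delta_1]^{\mathbb N}$ the product topology and product measure. The map $\theta\mapsto h$ is continuous into $C^1(J)$. So the set $X$ of triples $(\theta,I,c)$ whose network is not Morse–Smale is closed. Lemma 1 applies for each $\theta$. By Fubini's theorem, the nonregular triples form a null set.

Fix $(I,c)$, and let $\theta^*$ give a regular network. Use that network as the base network in the claim. On a neighborhood of $\theta^*$, hold the coordinates beyond $n$ fixed and apply the claim to the first $n+1$. Fubini's theorem shows that almost every $\theta$ in this neighborhood gives a Morse–Smale network. Countably many such neighborhoods cover the regular $\theta$.

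Thus the regular triples in $X$ also form a null set, and so $X$ is null. For almost every $\theta$, its section in $(I,c)$ is closed and null. Q.E.D.

## V. RANDOM NETWORKS AND THE PATHWISE NOISE SUPPRESSION THEOREM

Return to the coordinates $(x,m)$. We add noise to every neuron and every synapse:

$$Z(t)=Z(0)+\int_0^tF(Z(s))\,ds+\omega(t).\tag{18}$$

The path $\omega$ is right continuous with left limits, and $\omega(0)=0$. Brownian $\omega$ gives the diffusion RABAM of [12]. We also allow noise that jumps, is biased, or is correlated with the state. Its size on the $k$th unit interval is

$$\varepsilon_k=\sup_{k\le t\le k+1}|\omega(t)-\omega(k)| .$$

Near a basin boundary, arbitrarily weak noise can decide which memory is recalled. So the comparison trajectory must be allowed to depend on the noise and to start at a slightly different point.

We use the Lipschitz shadowing theorem [16, Theorem 2.2.7]. It states that a structurally stable diffeomorphism $f$ of a closed manifold has a constant $C_0$ with this property: for all small $\delta$, every sequence with $\operatorname{dist}(y_{k+1},f(y_k))\le\delta$ lies within $C_0\delta$ of an orbit. Pilyugin and Tikhomirov [17] proved the converse, and the rescaling arguments below follow theirs. Versions for other sequence norms appear in [1] and [20]. We adapt these ideas to weights chosen from the noise path itself.

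### A. Pathwise Noise Suppression Theorem

*Let a network satisfying (A1) and (A2) be Morse–Smale, and let $Y\subset\mathbb R^d$ be compact. There are constants $C,\gamma,\varepsilon_*>0$ with the following property. Let $T$ be a positive integer or infinity. If $Z(0)\in Y$ and $\varepsilon_k\le\varepsilon_*$ for $0\le k<T$, then the solution of (18) exists up to time $T$, and some noise-free trajectory $z$ satisfies*

$$C^{-1}\varepsilon_k\ \le\ \sup_{k\le t\le k+1}|Z(t)-z(t)|\ \le\ Cw_k,\qquad w_k=\sup_{0\le j<T}e^{-\gamma|k-j|}\varepsilon_j,\tag{19}$$

*for $0\le k<T$.*

*Conversely, suppose a network satisfying (A1) and (A2) has this property for every compact $Y$, even with $\gamma=0$. Then it is Morse–Smale.*

*Proof.* Choose a box $\mathcal B$ that contains the unit neighborhood of $Y$. For now replace $F$ in (18) by the field $\tilde F$ of (6). Let $\Lambda$ be its global Lipschitz constant and $f$ its time-one map. The derivative $Df$ is bounded and Lipschitz on $\mathbb R^d$.

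The flow has no closed orbits, so $f$ is a Morse–Smale diffeomorphism of the sphere. It is structurally stable [14], and the shadowing theorem applies. On bounded subsets of $\mathbb R^d$ we may use Euclidean distance.

Assume first that $T$ is finite and that some $\varepsilon_k$ is nonzero. Write $Z_k=Z(k)$. For any trajectory $z$ of $\tilde F$, Gronwall's inequality gives

$$\sup_{[k,k+1]}|Z-z|\le e^\Lambda\big(|Z_k-z(k)|+\varepsilon_k\big).\tag{20}$$

In particular $|Z_{k+1}-f(Z_k)|\le e^\Lambda\varepsilon_k$. Since $|f(y)|\le|y|/e+\text{const}$, all $Z_k$ lie in one fixed ball when $\varepsilon_*\le1$. Let $C_0$ be a shadowing constant for the ball whose radius is larger by two. For small $\varepsilon_*$ there is an orbit $(y_k)$ with

$$|Z_k-y_k|\le C_0e^\Lambda\varepsilon_*\le1.\tag{21}$$

For any vectors $g_0,\dots,g_{T-1}$, the linear system

$$v_{k+1}-Df(y_k)v_k=g_k\tag{22}$$

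has a solution with $\max|v_k|\le C_0\max|g_k|$. To see this, define $y_0^\tau=y_0$ and $y_{k+1}^\tau=f(y_k^\tau)+\tau g_k$. Shadow this sequence by an orbit $(\hat y_k^\tau)$. Any subsequential limit of $(y_k^\tau-\hat y_k^\tau)/\tau$ as $\tau\downarrow0$ is such a solution.

Define $w_k$ as in (19) for $0\le k\le T$, with $0<\gamma\le1$. Then $0<w_k\le\varepsilon_*$. For $k<T$ we also have $\varepsilon_k\le w_k$ and $e^{-\gamma}\le w_k/w_{k+1}\le e^\gamma$. Put $\varrho=2C_0e^{\Lambda+1}$. For sequences with $\max|v_k|\le\varrho$, define

$$g_k(v)=\frac{f(Z_k+w_kv_k)-Z_{k+1}}{w_{k+1}}-Df(y_k)v_k .$$

This equals

$$\frac{f(Z_k)-Z_{k+1}}{w_{k+1}}+\Big[\frac{w_k}{w_{k+1}}\int_0^1Df(Z_k+sw_kv_k)\,ds-Df(y_k)\Big]v_k .$$

By (21), $|g_k(v)|\le e^{\Lambda+1}+C'(\gamma+\varepsilon_*)$, where $C'$ depends only on $f$, $C_0$, and $\Lambda$. Fix $\gamma$ and $\varepsilon_*$ so small that this bound is at most $2e^{\Lambda+1}$.

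Assign to each $v$ the set of solutions of (22) that have right side $g_k(v)$ and maximum norm at most $\varrho$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $v$. For that $v$, the points $Z_k+w_kv_k$ form an orbit of $f$. By (20), the trajectory $z$ through them satisfies

$$\sup_{[k,k+1]}|Z-z|\le e^\Lambda(\varrho+1)w_k .$$

Subtracting the integral equations for $Z$ and $z$ gives

$$\varepsilon_k\le(2+\Lambda)\sup_{[k,k+1]}|Z-z|.$$

This proves (19) for $\tilde F$.

Reduce $\varepsilon_*$ so that $C\varepsilon_*<1$. Then $z$ starts in $\mathcal B$ and remains there, and $Z$ remains where $\tilde F=F$. So both solve the original equations. No constant depends on $T$. The case $T=\infty$ follows by taking a convergent subsequence of the initial points $z(0)$. If all $\varepsilon_k$ vanish, take $z=Z$.

For the converse, let $Y$ be a box. Let $\zeta$ be a trajectory bounded on $\mathbb R$, possibly an equilibrium, and let $\psi$ be a nonzero adjoint solution along it. Fix a positive integer $s$ and shift the time window to $[-s,s]$. Start at $\zeta(-s)$ and apply the noise $\dot\omega=\tau\psi/|\psi|$.

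By hypothesis, the resulting $Z^\tau$ lies within $C\tau$ of a noise-free trajectory $z^\tau$. Both tend to $\zeta$ as $\tau\downarrow0$. By the Arzelà–Ascoli theorem, a subsequence of $(Z^\tau-z^\tau)/\tau$ converges to a function $v$ with

$$|v|\le C,\qquad \dot v=DF(\zeta)v+\psi/|\psi| .$$

The derivative of $\psi\cdot v$ is $|\psi|$. Therefore

$$\int_{-s}^s|\psi|\,dt\le C\big(|\psi(s)|+|\psi(-s)|\big)\qquad\text{for every }s.\tag{23}$$

A nonhyperbolic equilibrium has a zero eigenvalue, since its spectrum is real. It then has a constant $\psi\neq0$, which violates (23). So all equilibria are hyperbolic. By (F1), a nontransverse connection has a nonzero $\psi$ that decays at both ends, which also violates (23). Q.E.D.

### B. Brownian Noise and Annealing

Let $\omega(t)=\int_0^t\sigma(s)\,d\mathbf B(s)$, where $\mathbf B$ is a standard Brownian motion and $\sigma$ is a deterministic, locally square-integrable matrix. This covers the time-varying variances and annealing schedules of [12]. Put $V_k=\int_k^{k+1}\operatorname{tr}(\sigma\sigma^T)\,ds$.

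Apply the Gaussian maximal inequality to each coordinate. It shows that the smallness hypothesis fails with probability at most

$$2d\sum_{k<T}\exp\Big(-\frac{\varepsilon_*^2}{2dV_k}\Big).$$

Doob's inequality controls the two envelopes in (19):

$$V_k\le E(\varepsilon_k^2)\le4V_k,\qquad E(w_k^2)\le4\sum_{j<T}e^{-2\gamma|k-j|}V_j .$$

Suppose $V_k\le V$ for all $k$. As $V\to0$, (19) holds with probability tending to one for times up to $\exp(\varepsilon_*^2/(4dV))$. On that event the error on each unit interval is dominated by a random variable of mean square $O(V)$, uniformly in time. Under a cooling schedule, the bound on this mean square follows an exponentially weighted average of the variances.

## VI. CONCLUSIONS

A decreasing energy does not make a Hebbian network structurally stable, even when all its equilibria are hyperbolic. But for connected, dissipative, analytic signal Hebb networks with typical inputs and decay rates, an arbitrarily small change at any one neuron does. The change moves no memory and alters no learning law. The resulting network keeps its phase portrait under all small smooth faults. It also tracks a noise-free computation for as long as the noise increments stay small.

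The proofs give no explicit bound on the degree $n$ or on the constants in (19). They do not cover the competitive and differential learning laws of [12], or amplification functions that vanish. We also leave open whether typical inputs and decay rates suffice with no change in amplification at all.
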